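\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Sharp Redundancy of Coding for the Integers\\ near the Hagedorn Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary prefix codes for the zeta distribution $P_\beta(x)=x^{-\beta}/\zeta(\beta)$ near its critical point $\beta=1$. Merhav gave a code with one integer parameter and proved that its redundancy has limit superior at most $2.17$ bits as $\beta\downarrow1$. We give another code with one integer parameter $m$, in which every $m$-th node of the code tree, in breadth-first order, is a leaf. Its redundancy tends to $\sigma=\log_2\log_2e-\frac12=0.02876\ldots$ bits, and no prefix codes have a smaller limit. For $1<\beta\le2$, its redundancy is at most $\sigma+3(\beta-1)$, and its expected length is within $O((\beta-1)^2)$ of the optimum. We also determine the first correction to $\sigma$, which is log-periodic in $\beta-1$. Finally, we treat a block of $N$ samples when it is known only that $\beta\ge1+\delta$. As $\delta\downarrow0$, we find the minimax expected redundancy and the minimax regret, with and without integer length constraints, up to an error $O(1/\ln(1/\delta))$ that is uniform over all $N\ge1$.
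\end{abstract}

\section{Introduction}

Many compression algorithms have to describe integers with no known upper limit, such as ranks, gaps and match lengths, and these integers often have heavy tails. The simplest model for them is the zeta law,
\[
P_\beta(x)=\frac{x^{-\beta}}{\zeta(\beta)},\qquad x=1,2,\ldots,\quad\beta>1.
\]
Structured codes suited to such laws were given by Elias \cite{Elias}, Boldi and Vigna \cite{BV}, and Baer \cite{Baer}. Throughout, $\log=\log_2$ and $\lambda=\beta-1$.

Merhav \cite{Merhav} interpreted this coding problem as a Hagedorn system with critical point $\beta=1$, and asked how well one can compress near that point. His code consists of a Golomb code for $\lfloor\log x\rfloor$ and the remaining bits of $x$. He proved that its redundancy is below $3.7$ bits for $1<\beta\le2$, with limit superior at most $2.17$ bits as $\beta\downarrow1$. Numerically, it is about $0.06$ bits near the critical point. For the optimal prefix code, Gallager's general bound \cite{Gallager,MA} gives a limit superior of at most $0.0861$ bits, but supplies no structured code. For unknown $\beta$, it is shown in \cite{Merhav} that a margin $\delta$ from the critical point costs a doubly logarithmic term. That result concerns real-valued lengths, a bounded parameter range, and the limit $N\to\infty$ at fixed $\delta$.

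We give matching upper and lower bounds for both problems. They involve the constant
\[
\sigma=\log\log e-\tfrac12=0.02876\ldots
\]
There are three results.
\begin{enumerate}
\item \emph{An explicit code that is optimal up to $O(\lambda^2)$} (Sec.~3). The code has one integer parameter, given in closed form, and its decoder is a one-line integer recursion. For $1<\beta\le2$, its redundancy is at most $\sigma+3\lambda$, while that of every prefix code is at least $\sigma-\lambda/2$. Its expected length exceeds the minimum by $O(\lambda^2)$.
\item \emph{A log-periodic correction} (Sec.~4). As $\lambda\downarrow0$, the minimum redundancy equals $\sigma+\lambda\Phi(\log\frac{\log e}{\lambda})+O(\lambda^2)$. Here $\Phi$ is a non-constant periodic function, whose Fourier coefficients are expressed through values of $\zeta$ on the line $\mathrm{Re}\,s=1$.
\item \emph{Universal coding, uniformly in the sample size} (Sec.~5). For small $\delta$, the minimax expected redundancy of prefix codes for $N$ samples, over all $\beta\ge1+\delta$, is $\log\ln(1/\delta)+c_N+\sigma+O(1/\ln(1/\delta))$. The constant $c_N$ is explicit, and the error is uniform in $N\ge1$. There are analogous formulas for the regret and for real-valued lengths.
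\end{enumerate}

Several ingredients are known. The value $0.0287$ appears in the work of Narimani and Khosravifard \cite{NK} as the Huffman redundancy of most sources on a large finite alphabet. A result on most sources does not determine the redundancy of a prescribed law. Trees whose breadth-first degree sequence is periodic were studied by Marsault and Sakarovitch \cite{MS} in connection with rational-base numeration. Our tree is of this kind, and its state recursion also resembles Duda's asymmetric numeral systems \cite{Duda}. Its level counts obey a Josephus-type recursion, which we treat as Odlyzko and Wilf do \cite{OW}. What appears to be new is the near-optimality of these trees as codes for the zeta law. Earlier work related to the third result is discussed in Sec.~5. The recent optimal universal code of Yan, Han and Zheng \cite{YHZ} addresses a different criterion, the worst multiplicative expansion over all monotone sources.

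\section{Background on Integer Length Constraints}

We write $\{u\}$ for the fractional part of $u$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Constants implied by $O(\cdot)$ are absolute too.

Integers $\ell(x)$ are the lengths of a prefix code if and only if $\sum_x2^{-\ell(x)}\le1$, and every uniquely decodable code satisfies this inequality. The redundancy of $\ell$ under $P$ is $R(\ell,P)=\bE[\ell(X)+\log P(X)]$. We denote its infimum over prefix codes, for $P=P_\beta$, by $R^*(\beta)$.

Our first tool is the Lagrangian relaxation of the Kraft inequality, with the lengths kept integer. Define
\[
\psi(z)=2^z-z,\qquad g(z)=\psi(\{z\}),\qquad g_0(z)=g(z)-\bigl(\log e-\tfrac12\bigr).
\]
The function $g_0$ is Lipschitz and $1$-periodic, and has mean zero. Since $\psi(z+1)-\psi(z)=2^z-1$ has the sign of $z$, we have $\psi\ge g$, with equality on $[0,1]$. The minimum of $\psi$ is attained at $t_0=\log\log e$. For real $t$, let
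\begin{align}
G_P(t)&=t-2^t+\bE\,g(t-\log P(X))\nonumber\\
&=\sigma-[\psi(t)-\psi(t_0)]+\bE\,g_0(t-\log P(X)).\label{G}
\end{align}

\noindent{\bf Lemma 1.} {\em Let $P$ be a strictly positive distribution of finite entropy on a countable set, and let $\ell$ be the length function of a prefix code. For every $t$,
\begin{equation}\label{dual}
R(\ell,P)\ge G_P(t)+\bE\,(\psi-g)\bigl(t-\log P(X)-\ell(X)\bigr)\ge G_P(t).
\end{equation}
The first inequality is an equality if $\sum_x2^{-\ell(x)}=1$.}

\smallskip
\noindent{\em Proof.} Put $z=t-\log P(X)-\ell(X)$. Then $\bE\psi(z)=2^t\sum_x2^{-\ell(x)}-t+R(\ell,P)$. Also, $g(z)=g(t-\log P(X))$, because $\ell(X)$ is an integer. $\Box$

\medskip
Our second tool shows that the last term of (\ref{G}) is small near the critical point. For a $1$-periodic function $h$, let $\|h\|$ be its supremum norm and $\TV(h)$ its total variation per period, jumps included.

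\medskip
\noindent{\bf Lemma 2.} {\em Let $h$ be $1$-periodic, of bounded variation and of mean zero. Let $f$ be continuous and concave on $[0,\infty)$, with slopes in $[1,b]$. Then, for $\beta>1$,
\[
\Bigl|\sum_{x\ge1}x^{-\beta}h(f(\log x))\Bigr|\le\frac{\TV(h)}{1-2^{-\beta/b}}+2\|h\|.
\]}

\noindent{\em Proof.} The sum differs from the integral of $y^{-\beta}h(f(\log y))$ over $[1,\infty)$ by at most the total variation of the integrand. Where $f(\log y)-f(0)\in[j,j+1]$, we have $y^{-\beta}\le2^{-\beta j/b}$. This variation is therefore at most $\TV(h)\sum_{j\ge0}2^{-\beta j/b}+\|h\|$.

Let $h_1(u)=\int_{f(0)}^uh$, so that $\|h_1\|\le\|h\|/2$. The integral equals
\[
\ln2\int_0^\infty\frac{2^{-\lambda w}}{f'(w)}\,d\,h_1(f(w)).
\]
The fraction is a product of two monotone functions with values in $[0,1]$, so its variation is at most $2$. Integration by parts produces no boundary terms and bounds the integral by $\|h\|$ in absolute value. $\Box$

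\medskip
We have $\TV(g_0)=2(1-\psi(t_0))<0.1722$ and $\|g_0\|=\frac32-\log e<0.0574$. Taking $f$ linear with slope $b=\beta$, and using $\zeta(\beta)>1/\lambda$, we obtain
\begin{equation}\label{small}
|\bE\,g_0(t-\log P_\beta(X))|\le0.46\lambda\qquad\text{for all }t.
\end{equation}

We also need a tail bound. Splitting the integers $x\ge n$ into blocks $[qn,(q+1)n)$ gives $\sum_{x\ge n}x^{-\beta}\le\sum_{q\ge1}n(qn)^{-\beta}=n^{-\lambda}\zeta(\beta)$. Hence $P_\beta(X>y)<y^{-\lambda}$ for all real $y\ge1$, and
\begin{equation}\label{mom}
\bE\ln X<1/\lambda,\qquad\bE(\ln X)^4\le24/\lambda^4.
\end{equation}
In particular, $\eta(\lambda):=\ln[\lambda\zeta(1+\lambda)]$ has derivative $1/\lambda-\bE\ln X>0$.

\section{A Breadth-First Code for the Zeta Distribution}

\noindent{\bf Main message.} If one node in every $m$ is a leaf, the levels of a binary tree grow by a factor of about $\rho=2(1-1/m)$. The $x$-th leaf then has depth about $\log x/\log\rho$ plus a constant, which is the ideal length for the exponent $1/\log\rho$. Near the critical point these exponents are spaced $O(\lambda^2)$ apart, so an integer $m$ matches every $\beta$ closely.

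Fix $m\ge4$. Grow a binary tree level by level, from left to right, and number the nodes $2,3,4,\ldots$ as they are created, starting with the root. A node whose number is divisible by $m$ is a leaf, and every other node has two children. \emph{The codeword of $x$ is the path from the root to node $mx$.}

An internal node $v$ is the $(v-1-\lfloor v/m\rfloor)$-th internal node. Its children are therefore $2(v-\lfloor v/m\rfloor)-1$ and $2(v-\lfloor v/m\rfloor)$. At least one of two siblings is internal, so the tree is infinite and every $x$ has a codeword. The tree need not be stored:
\begin{enumerate}
\item \textbf{Decoding.} Start with $v=2$. On reading a bit $s$, set
\[
v\leftarrow2(v-\lfloor v/m\rfloor)-1+s.
\]
Stop when $m$ divides $v$, and output $v/m$.
\item \textbf{Encoding.} Start with $v=mx$. While $v>2$, record $0$ if $v$ is odd and $1$ if it is even, and set
\[
w\leftarrow\lceil v/2\rceil,\qquad v\leftarrow w+\lfloor(w-1)/(m-1)\rfloor.
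\]
The new $v$ is the $w$-th positive integer not divisible by $m$, which is the parent node. Output the recorded bits in reverse order.
\end{enumerate}
Both procedures use a fixed number of operations per code bit, on integers not exceeding $mx$. For $m=4$, the codewords of $1,\ldots,6$ are $1$, $001$, $0001$, $0111$, $01001$ and $01101$.

\medskip
\noindent{\bf Proposition 1.} {\em Let $1<\beta\le2$, and let $R(\beta)$ be the redundancy under $P_\beta$ of the breadth-first code with
\begin{equation}\label{m}
m=2+\Bigl\lceil\frac{\log e}{\beta-1}\Bigr\rceil.
\end{equation}
Then
\begin{equation}\label{explicit}
\sigma-\frac{\beta-1}{2}\le R^*(\beta)\le R(\beta)\le\sigma+3(\beta-1),
\end{equation}
and, for an absolute constant $C$,
\begin{equation}\label{gap}
R(\beta)-R^*(\beta)\le C(\beta-1)^2.
\end{equation}}

The proof is given in Appendix~A.

The bound of \cite[Proposition~1]{Merhav} is at least $2+\log\frac98+\log\beta$, so (\ref{explicit}) is smaller throughout $1<\beta\le2$. One can also compare with the computed redundancy of the two-part code. At $\beta=1.001$, it is reported in \cite{Merhav} as $0.0296$ bits for the scale plus $0.0288$ bits for the offset, or $0.0584$ bits in all. At the same point, (\ref{explicit}) guarantees less than $0.0318$ bits. We do not claim that the breadth-first code is the shorter of the two at every $\beta$.

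\section{A Log-Periodic Correction near the Critical Point}

The error of order $\lambda$ in (\ref{explicit}) belongs to the optimal redundancy itself, and can be identified. Let $\chi_k=2\pi ik/\ln2$ and
\begin{equation}\label{Phi}
\Phi(s)=\log e\sum_{k\in\mathbb{Z}\setminus\{0\}}\frac{\zeta(1-\chi_k)}{\chi_k(1-\chi_k)}\,e^{2\pi iks}.
\end{equation}
The series converges absolutely, since $\zeta(1+it)=O(\ln|t|)$ for $|t|\ge2$ \cite{Apostol}.

\medskip
\noindent{\bf Proposition 2.} {\em The function $\Phi$ is real, Lipschitz, non-constant and of mean zero. For $1<\beta\le2$,
\[
R^*(\beta)=\sigma+(\beta-1)\,\Phi\Bigl(\log\frac{\log e}{\beta-1}\Bigr)+O\bigl((\beta-1)^2\bigr).
\]
The same expansion holds for the redundancy $R(\beta)$ of Proposition~1.}

\medskip
The proof is given in Appendix~A.

It follows that $R^*(\beta)-\sigma$ changes sign infinitely often as $\beta\downarrow1$, and that it is not $o(\lambda)$. In the language of critical phenomena, the correction is a sum of powers $\lambda^{1-\chi_k}$ with complex exponents. Such Fourier series are familiar in the analysis of digital structures \cite{FGD}. Here their coefficients involve the partition function $\zeta$ on the boundary of its half-plane of convergence.

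\section{Universal Coding for Every Sample Size}

Suppose now that $\bx=(x_1,\ldots,x_N)$ is drawn from $P_\beta^{\otimes N}$, and that $\beta$ is known only to lie in a set $K$. The minimax expected redundancy and the minimax regret, in bits per block, are
\begin{align*}
R_N^{\rm red}(K)&=\inf_\ell\sup_{\beta\in K}R(\ell,P_\beta^{\otimes N}),\\
R_N^{\rm reg}(K)&=\inf_\ell\sup_{\beta\in K}\sup_{\bx}\bigl[\ell(\bx)+\log P_\beta^{\otimes N}(\bx)\bigr],
\end{align*}
where $\ell$ ranges over prefix codes for $N$-tuples. We write $\tilde R_N^{\rm red}$ and $\tilde R_N^{\rm reg}$ when all real-valued lengths satisfying the Kraft inequality are allowed. Up to units, the latter are the quantities considered in \cite{Merhav}. Put
\[
a_N=\frac{N^Ne^{-N}}{\Gamma(N)},\qquad d_N=N\Bigl(\ln N-\frac{\Gamma'(N)}{\Gamma(N)}\Bigr),\qquad c_N=\log a_N-d_N\log e.
\]
Standard gamma-function estimates give $c\sqrt N\le a_N\le C\sqrt N$ and $0<d_N<1$.

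\medskip
\noindent{\bf Proposition 3.} {\em There is an absolute constant $\delta_0\in(0,1)$ with the following property. Let $N\ge1$, $0<\delta\le\delta_0$ and $[1+\delta,2]\subseteq K\subseteq[1+\delta,\infty)$, and put $L=\ln(1/\delta)$. Then
\begin{align*}
\tilde R_N^{\rm red}(K)&=\log L+c_N+O(1/L),\\
R_N^{\rm red}(K)&=\log L+c_N+\sigma+O(1/L),\\
\tilde R_N^{\rm reg}(K)&=\log L+\log a_N+O(1/L),\\
R_N^{\rm reg}(K)&=\log L+\log a_N+\sigma+\tfrac12+O(1/L).
\end{align*}
The implied constants do not depend on $N$, $\delta$ or $K$.}

\medskip
The proof is given in Appendix~B. It specifies the length functions of the codes, but makes no claim about efficient implementation.

For a single integer, $c_1=-(1+\gamma)\log e$, where $\gamma$ is the Euler--Mascheroni constant. Thus
\[
R_1^{\rm red}\bigl([1+\delta,\infty)\bigr)=\log\ln(1/\delta)-2.2466\ldots+O(1/L).
\]
For large $N$, $c_N=\frac12\log\frac{N}{2\pi e}+o(1)$. This agrees with the formula of Clarke and Barron \cite{CB} used in \cite{Merhav}. Once their leading term is replaced by $c_N$, the limits $N\to\infty$ and $\delta\to0$ may be taken in either order, or jointly.

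The constants have known counterparts. For the continuous exponential family, $a_NL$ is the maximum-likelihood normalizer over the samples whose estimate lies in a range of logarithmic width $L$ (see, e.g., \cite{SY}). For that family the Jeffreys mixture and the maximum-likelihood code are also exactly related \cite{BGHHK}. The zeta family has no exact scale invariance, and the main task in Appendix~B is to prevent the discrepancy from accumulating with $N$. Rounding the maximum-likelihood code, and the resulting term $\log\log e=\sigma+\frac12$ in the regret, go back to the finite-alphabet results of Drmota and Szpankowski \cite{DS}.

\section{Summary and Outlook}

Near the Hagedorn point, the expected cost of integer code lengths tends to $\sigma$ bits, both for one integer with known $\beta$ and, in the minimax sense, for a block with unknown $\beta\ge1+\delta$. For known $\beta$, the breadth-first code attains this constant and the first correction to it. Two questions remain. One is the form of the $\lambda^2$ term of $R^*(\beta)$. The other is whether the minimax value of Proposition~3 can be attained by a recursion as simple as that of Sec.~3.

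\section*{Appendix A}
\noindent{\it Proofs of Propositions 1 and 2}

\medskip
In this appendix $0<\lambda\le1$ and $G=G_{P_\beta}$.

\medskip
\noindent{\em Proof of Proposition~1.} By (\ref{G}) and (\ref{small}),
\begin{equation}\label{Gbounds}
G(t_0)\ge\sigma-0.46\lambda,\qquad\sup_tG(t)\le\sigma+0.46\lambda.
\end{equation}
Lemma~1 now gives the lower bound in (\ref{explicit}).

{\em The matched exponent.} Let $\rho=2(1-1/m)$, $\beta_m=1/\log\rho$ and $\lambda_m=\beta_m-1$. Since $m\ge4$, we have $\rho\ge\frac32$ and $\beta_m<1.71$. Moreover,
\[
\frac1{\lambda_m}=\Lambda\ln2-1,\qquad\Lambda=\frac1{\ln(m/(m-1))}.
\]
The logarithmic mean $\Lambda$ of $m-1$ and $m$ lies between their geometric and arithmetic means, so $m-0.54\le\Lambda\le m-0.5$. With (\ref{m}), this gives
\begin{equation}\label{match}
\frac1\lambda\le\frac1{\lambda_m}\le\frac1\lambda+0.733.
\end{equation}
In particular, $0\le\beta-\beta_m\le\lambda^2$ and $\lambda_m\ge\lambda/2$.

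{\em Code lengths.} Let $T_j$ be the largest node number at depth $j$. Counting the children of the internal nodes of depth at most $j$ gives $T_0=2$ and
\[
T_{j+1}=2(T_j-\lfloor T_j/m\rfloor)=\rho T_j+r_j,\qquad r_j=2\{T_j/m\}\in[0,\rho].
\]
With $\kappa=2+\sum_{j\ge0}r_j\rho^{-j-1}$, it follows that
\[
0\le\kappa\rho^j-T_j=\sum_{i\ge0}r_{j+i}\rho^{-i-1}\le\frac\rho{\rho-1}.
\]
The internal nodes at depth $j$ have total Kraft weight at most $\kappa(\rho/2)^j$, which tends to zero. Hence $\sum_x2^{-\ell(x)}=1$.

The length $\ell=\ell(x)$ satisfies $T_{\ell-1}+1\le mx\le T_\ell$. Therefore
\[
mx\le\kappa\rho^\ell,\qquad\kappa\rho^{\ell-1}\le mx+\frac1{\rho-1}=m(x+\alpha),
\]
where $\alpha=1/(m-2)\le\lambda\ln2$. In terms of $u(x)=1+\beta_m\log(mx/\kappa)$, this reads
\begin{equation}\label{lengths}
u(x)-1\le\ell(x)\le u(x)+\beta_m\log(1+\alpha/x).
\end{equation}
The last summand is at most $1$, because $1+\alpha\le\frac32\le\rho$.

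Put $\Delta(x)=(\beta-\beta_m)\log x\ge0$. Since $u(x)+\Delta(x)$ is $\beta\log x$ plus a constant, it equals $t-\log P_\beta(x)$ for some $t$. Let $z(x)=u(x)+\Delta(x)-\ell(x)$. The equality case of Lemma~1 gives
\begin{equation}\label{decomp}
R(\beta)=G(t)+E_-+E_+,
\end{equation}
where $E_-$ and $E_+$ are the contributions of $\{z<0\}$ and $\{z>1\}$ to $\bE(\psi-g)(z(X))$.

{\em The term $E_-$.} If $z<0$, then $z\ge-\beta_m\log(1+\alpha/x)\ge-1$, and so
\[
(\psi-g)(z)=1-2^z\le-z\ln2\le\beta_m\alpha/x.
\]
Thus $E_-\le1.71\ln2\cdot\lambda\,\bE(1/X)$. The mean $\bE(1/X)=\zeta(\beta+1)/\zeta(\beta)$ is at most $\zeta(2)\lambda$. It increases with $\beta$, since $1/X$ and $\ln X$ are negatively correlated, so it is also at most $\zeta(3)/\zeta(2)<0.731$. Hence
\[
E_-\le0.87\lambda\qquad\text{and}\qquad E_-=O(\lambda^2).
\]

{\em The term $E_+$.} If $z>1$, then $z\le1+\Delta(x)$ by (\ref{lengths}), and
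\[
(\psi-g)(z)=2^z-\lfloor z\rfloor-2^{\{z\}}\le2^z-2\le2(2^{\Delta(x)}-1).
\]
Since $\eta$ is increasing, (\ref{match}) yields
\[
E_+\le2\Bigl(\frac{\zeta(\beta_m)}{\zeta(\beta)}-1\Bigr)\le2\Bigl(\frac\lambda{\lambda_m}-1\Bigr)\le1.47\lambda.
\]
As $0.46+0.87+1.47<3$, this proves (\ref{explicit}).

For the sharper estimate, we count the integers with $z>1$ in the block $2^k\le x<2^{k+1}$. Each satisfies $0\le\ell(x)+1-u(x)<\Delta(x)$, and hence
\[
\lceil u(x)\rceil-u(x)<\Delta_k:=\lambda^2(k+1).
\]
On this block $\lceil u\rceil$ takes at most three values, and $u(x+1)-u(x)\ge2^{-k-1}$. There are thus at most $3(1+2^{k+1}\Delta_k)$ such integers. Each contributes at most
\[
2\Delta(x)2^{\Delta(x)}P_\beta(x)\le2\lambda\Delta_k2^{-k\beta_m}.
\]
Using $\lambda_m\ge\lambda/2$, we get
\[
E_+\le6\lambda\sum_{k\ge0}\bigl(\Delta_k2^{-k}+2\Delta_k^2\,2^{-k\lambda_m}\bigr)=O(\lambda^3)+O(\lambda^5\lambda_m^{-3})=O(\lambda^2).
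\]
Together with (\ref{decomp}) and Lemma~1, this shows that
\begin{equation}\label{sandwich}
\sup_tG(t)\le R^*(\beta)\le R(\beta)\le\sup_tG(t)+C\lambda^2,
\end{equation}
which contains (\ref{gap}). $\Box$

\medskip
\noindent{\em Proof of Proposition~2.} Define
\[
\Phi_\beta(s)=\sum_{x\ge1}x^{-\beta}g_0(s+\beta\log x).
\]
The last term of (\ref{G}) is $\Phi_\beta(t+\log\zeta(\beta))/\zeta(\beta)$.

{\em Lipschitz bounds.} We claim that $\Phi_\beta(s)$ is bounded, and Lipschitz in each variable, uniformly for $\beta\in(1,2]$ and real $s$. The summands are absolutely continuous, and the differentiated series converge absolutely and locally uniformly for $\beta>1$. It therefore suffices to bound those series. Lemma~2, with $h=g_0$ and $h=g_0'$, bounds $\Phi_\beta$ and its derivative in $s$. The derivative in $\beta$ is
\[
\sum_{x\ge1}x^{-\beta}(\log x)\,h(s+\beta\log x),\qquad h=g_0'-g_0\ln2.
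\]
As a function of real $x$, the summand has variation $O((k+1)2^{-k})$ on $[2^k,2^{k+1}]$. So the sum is within $O(1)$ of
\[
\ln2\int_0^\infty w2^{-\lambda w}h(s+\beta w)\,dw.
\]
Integrate by parts twice, using periodic antiderivatives of mean zero. The factor $w2^{-\lambda w}$ vanishes at $0$ and at $\infty$. Its derivative $(1-\lambda w\ln2)2^{-\lambda w}$ has supremum norm and total variation independent of $\lambda$. The integral is thus $O(1)$, proving the claim.

{\em The limit.} By the claim, $\Phi_\beta$ converges uniformly as $\beta\downarrow1$, with error $O(\lambda)$, to a real Lipschitz function of mean zero. For $k\ne0$,
\[
\int_0^1(2^u-u)e^{-2\pi iku}\,du=\frac{\log e}{1-\chi_k}+\frac{\log e}{\chi_k}=\frac{\log e}{\chi_k(1-\chi_k)}.
\]
The $k$-th Fourier coefficient of $\Phi_\beta$ is this number times $\zeta(\beta(1-\chi_k))$. Letting $\beta\downarrow1$ identifies the limit as (\ref{Phi}). It is non-constant, because $\zeta$ has no zeros on $\mathrm{Re}\,s=1$ \cite{Apostol}.

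{\em Combination.} Put $r=\min\{|t-t_0|,1\}$. We have $\psi(t)-\psi(t_0)\ge cr^2$, so the claim gives
\[
G(t)-G(t_0)\le-cr^2+C\lambda r\le C^2\lambda^2/(4c).
\]
By (\ref{sandwich}), both $R^*(\beta)$ and $R(\beta)$ equal $G(t_0)+O(\lambda^2)$. It remains to substitute $1/\zeta(\beta)=\lambda+O(\lambda^2)$ and $t_0+\log\zeta(\beta)=\log\frac{\log e}\lambda+O(\lambda)$. $\Box$

\section*{Appendix B}
\noindent{\it Proof of Proposition 3}

\medskip
We index the sources by $\lambda$, writing $p_\lambda=P_{1+\lambda}^{\otimes N}$ and $\bE_\lambda$ for the corresponding expectation. Unmarked sums run over all $N$-tuples. Let $Y=\frac1N\sum_i\ln X_i$ and $A(\lambda)=\ln\zeta(1+\lambda)$. The mean and variance of $\ln X_1$ are
\[
\epsilon(\lambda)=-A'(\lambda)=\frac1\lambda-\eta'(\lambda),\qquad F(\lambda)=A''(\lambda)=\frac1{\lambda^2}+\eta''(\lambda).
\]
By the Laurent expansion of $\zeta$, the function $\eta$ is analytic at $0$, with $\eta'(0)=\gamma>0$. We showed in Sec.~2 that $\eta'>0$ on $(0,\infty)$. For $\lambda\ge1$, we have $F(\lambda)\le\bE_\lambda(\ln X_1)^2\le C2^{-\lambda}$. Consequently,
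\begin{equation}\label{facts}
|\eta''|\le C\ \text{ on }(0,\infty);\qquad\eta',\ \lambda\epsilon,\ \lambda^2F\in[c,C]\ \text{ on }(0,1].
\end{equation}

For an interval $I$, let $M_I(\bx)=\sup_{\lambda\in I}p_\lambda(\bx)$. The proof compares
\[
M=M_{[\delta,1]}\qquad\text{with}\qquad W=a_N\int_\delta^1p_\lambda\frac{d\lambda}\lambda,
\]
for which $\sum W=a_NL$. Let $I_0=[1,\infty)$, and let $I_j=[e^{-j},e^{1-j}]\cap[\delta,1]$ for $1\le j\le\lceil L\rceil$. We have $M_I\le p_{\min I}+\int_I|\partial_\lambda p_\lambda|\,d\lambda$ for each of these intervals, and $\sum|\partial_\lambda p_\lambda|\le\sqrt{NF(\lambda)}$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{local}
\sum M_{I_j}\le1+\sqrt N\int_{I_j}\sqrt{F}\le Ca_N\qquad(j\ge0).
\end{equation}

Errors will be measured by
\[
\omega(\lambda)=\lambda^a+(\delta/\lambda)^a,\qquad\omega_j=\max_{I_j}\omega\quad(j\ge1),
\]
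where $a\in(0,\frac12]$ is an absolute constant fixed in the proof of Lemma~4. Note that $\omega_j\le2$, $\sum_j\omega_j\le C$ and $\int_\delta^1\omega\,d\lambda/\lambda\le C$.

Finally, let $D_0(u)=u-1-\ln u$, and let $U$ be the average of $N$ independent exponential variables of mean $1$. Then $U$ has density $a_Ne^{-ND_0(u)}/u$, and $d_N=-N\bE\ln U$.

\medskip
\noindent{\bf Lemma 3.} {\em $W\le CM$ pointwise, and $\sum|W-M|\le Ca_N$.}

\smallskip
\noindent{\em Proof.} Fix $\bx$, and let $\nu$ maximize $p_\lambda(\bx)$ over $[\delta,1]$. For $\nu u\in[\delta,1]$, put
\[
D(u)=\int_\nu^{\nu u}(\nu u-s)F(s)\,ds.
\]
By Taylor's formula, $p_{\nu u}(\bx)\le M(\bx)e^{-ND(u)}$, with equality when $\delta<\nu<1$. Replacing $F(s)$ by $s^{-2}$ turns $D$ into $D_0$. So (\ref{facts}) gives $D\ge cD_0$, with $c\le1$, and $|D-D_0|\le C\nu^2(1+u^2)D_0$. It follows that
\[
|e^{-ND}-e^{-ND_0}|\le N|D-D_0|e^{-cND_0}\le C\nu^2(1+u^2)e^{-cND_0/2}.
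\]
With $\theta=cN/2$, Stirling's formula gives
\[
a_N\int_0^\infty(1+u^2)e^{-\theta D_0(u)}\frac{du}u=a_Ne^\theta\theta^{-\theta}\Gamma(\theta)\Bigl(2+\frac1\theta\Bigr)\le C.
\]
This proves $W\le CM$. For $\delta<\nu<1$, it also gives
\[
|W/M-1|\le C\nu^2+\Pr\{U>1/\nu\}+\Pr\{U<\delta/\nu\}\le C\omega(\nu).
\]
The last step is Markov's inequality, with $\bE U=1$ and $\bE U^{-1/2}\le\Gamma(\frac12)$, the latter by Jensen's inequality. The bound $|W/M-1|\le C\omega(\nu)$ also holds when $\nu$ is an endpoint, since then $\omega(\nu)\ge1$.

If $\nu\in I_j$ with $j\ge1$, then $M(\bx)=M_{I_j}(\bx)$. Thus $|W-M|\le C\sum_{j\ge1}\omega_jM_{I_j}$, and (\ref{local}) finishes the proof. $\Box$

\medskip
\noindent{\bf Lemma 4.} {\em For $\delta\le\lambda\le1$, $\ |\bE_\lambda\ln(M/p_\lambda)-d_N|\le C\omega(\lambda)$.}

\smallskip
\noindent{\em Proof.} Write $\epsilon=\epsilon(\lambda)$ and $\tau=\eta'(\lambda)$, so that $\lambda(\epsilon+\tau)=1$. We have $\ln(M_{(0,1]}/p_\lambda)=NJ(Y)$, where
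\[
J(y)=\sup_{0<\nu\le1}\{(\lambda-\nu)y+A(\lambda)-A(\nu)\}.
\]
We compare $J$ with $J_0(y)=D_0(\lambda(y+\tau))$.

{\em Comparison of $J$ and $J_0$.} Both functions are continuously differentiable on $[0,\infty)$, and both vanish at $\epsilon$ together with their derivatives. We have $J_0''(y)=(y+\tau)^{-2}$. For $y<\epsilon(1)$, $J''(y)=0$. For $y>\epsilon(1)$, the maximizer satisfies $1/\nu=y+\eta'(\nu)$, and $J''(y)=1/F(\nu)=\nu^2+O(\nu^4)$. By (\ref{facts}), $|J''-J_0''|\le C(1+y)^{-3}$ in both ranges. Integrating twice,
\[
|J(y)-J_0(y)|\le\frac{C(y-\epsilon)^2}{(1+\epsilon)^2(1+y)}\le\frac{C\lambda^2(y-\epsilon)^2}{1+y}.
\]
By (\ref{mom}) and independence, $\Xi=N\lambda^2(Y-\epsilon)^2$ satisfies $\bE_\lambda\Xi^2\le C$. By Jensen's inequality,
\[
\bE_\lambda(1+Y)^{-2}\le\bE_\lambda(1+\ln X_1)^{-2}\le\lambda\sum_{x\ge1}\frac1{x(1+\ln x)^2}\le C\lambda.
\]
The Cauchy--Schwarz inequality now gives $N\bE_\lambda|J(Y)-J_0(Y)|\le C\sqrt\lambda$.

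{\em The margin.} We have $M=M_{(0,1]}$ unless $Y>\epsilon(\delta)$. This event has probability at most $\epsilon/\epsilon(\delta)\le C\delta/\lambda$. On it, $Y>\epsilon$, and since $J''\le C\lambda^2$ on $(\epsilon,\infty)$,
\[
0\le\ln(M_{(0,1]}/M)\le NJ(Y)\le C\Xi.
\]
Hence $\bE_\lambda\ln(M_{(0,1]}/M)\le C\sqrt{\delta/\lambda}$, again by Cauchy--Schwarz.

{\em The mean of $J_0$.} The variable $Z=\lambda(Y+\tau)$ has mean $1$, so $\bE_\lambda J_0(Y)=-\bE_\lambda\ln Z$. Let $\phi(s)=\bE_\lambda e^{-s\lambda(\ln X_1+\tau)}$. Applying $\ln y=\int_0^\infty(e^{-s}-e^{-sy})\,ds/s$ to $NZ$ and $NU$ gives
\begin{equation}\label{frullani}
N\bE_\lambda J_0(Y)-d_N=N\int_0^\infty\bigl[\phi(s)^N-(1+s)^{-N}\bigr]\frac{ds}s.
\end{equation}
Now
\[
\ln[(1+s)\phi(s)]=\eta(\lambda+\lambda s)-\eta(\lambda)-\lambda s\,\eta'(\lambda),
\]
which is at most $C\lambda^2s^2$ in absolute value. By (\ref{facts}), $\epsilon(\nu)+\tau\ge c_0/\nu$ for all $\nu>0$, with an absolute constant $c_0\in(0,1]$. Therefore
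\[
-(\ln\phi)'(s)=\lambda[\epsilon(\lambda+\lambda s)+\tau]\ge\frac{c_0}{1+s},
\]
and $\phi(s)\le(1+s)^{-c_0}$. The absolute value of (\ref{frullani}) is thus at most
\[
N\int_0^\infty(1+s)^{-c_0N}\min\{1,CN\lambda^2s^2\}\frac{ds}s.
\]
For $N\ge3/c_0$, this is at most $C\lambda^2N^2/[(c_0N-1)(c_0N-2)]=O(\lambda^2)$. For $N<3/c_0$, the inequality $\min\{1,w\}\le w^{c_0/4}$ bounds it by $C\lambda^{c_0/2}$. The three estimates prove the lemma with $a=c_0/2$. $\Box$

\medskip
\noindent{\em Proof of Proposition~3.} All four quantities increase with $K$. It suffices to prove the lower bounds for the range $\lambda\in[\delta,1]$ and the upper bounds for the range $\lambda\ge\delta$. We choose $\delta_0$ so small that each expression $\log(L+O(1))$ below is $\log L+O(1/L)$.

{\em Rounding.} Call a finite positive function $V$ \emph{admissible} if it is formed from the $p_\lambda$, $0<\lambda\le1$, by suprema and by sums or integrals with positive weights. These operations preserve log-convexity, so $-\log V(\bx)=f(\sum_i\log x_i)$ with $f$ concave and with slopes in $[1,2]$. Condition on $X_2,\ldots,X_N$ and apply Lemma~2 to $X_1$. For $h(u)$ equal to $\{u\}$, $2^{\{u\}}$ or $g_0(u)$, we obtain
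\begin{equation}\label{equi}
\Bigl|\bE_\lambda h(t-\log V)-\int_0^1h\Bigr|\le C_1\lambda\qquad(0<\lambda\le1).
\end{equation}
The constant $C_1$ does not depend on $V$, $t$ or $N$.

Integrating (\ref{equi}) against $a_N\,d\lambda/\lambda$ gives $\sum W2^{\{t-\log V\}}=a_N(L\log e+O(1))$. If also $\sum|V-W|=O(a_N)$, it follows that, uniformly in $t$,
\begin{equation}\label{kraft}
\sum2^{-\lfloor t-\log V\rfloor}=2^{-t}\sum V2^{\{t-\log V\}}=2^{-t}a_N\bigl(L\log e+O(1)\bigr).
\end{equation}

{\em Regret.} A length function has regret at most $t$ over a range $I$ exactly when $\ell\le t-\log M_I$. For real lengths, the least such $t$ is $\log\sum M_I$ \cite{Shtarkov}. Since $M_{[\delta,\infty)}=\max\{M,M_{I_0}\}$, Lemma~3 and (\ref{local}) show that this sum is $a_N(L+O(1))$ for both ranges.

For integer lengths, $t$ is achievable exactly when $\sum2^{-\lfloor t-\log M_I\rfloor}\le1$. For $I=[\delta,1]$, this sum is given by (\ref{kraft}) with $V=M$. Passing to $[\delta,\infty)$ adds at most $2^{1-t}\sum M_{I_0}=O(2^{-t}a_N)$. The minimax regret is therefore $\log(a_NL\log e)+O(1/L)$, as claimed.

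{\em Expected redundancy, upper bound.} We add weight near the two ends of the range, to offset the errors in Lemma~4 and (\ref{equi}). Let
\[
V=M+B\sum_{j\ge1}\omega_jM_{I_j},\qquad V^+=\max\{V,BM_{I_0}\},
\]
with $B\ge4$ to be chosen. Let $\lambda\in I_j$ with $j\ge1$. Then $V/p_\lambda\ge M/p_\lambda+B\omega_j$. The function $y\mapsto\ln(e^y+B\omega_j)$ is convex and increasing, so Lemma~4 gives
\[
\bE_\lambda\ln(V/p_\lambda)\ge\ln\bigl(e^{d_N-C\omega_j}+B\omega_j\bigr).
\]
Since $d_N<1$ and $\omega_j\le2$, a sufficiently large absolute constant $B$ ensures
\begin{equation}\label{boost}
\bE_\lambda\ln(V/p_\lambda)\ge d_N+C_1\omega_j\ge d_N+C_1\lambda.
\end{equation}
For $\lambda\ge1$ we have, pointwise,
\begin{equation}\label{large}
\log(V^+/p_\lambda)\ge2>d_N\log e+\tfrac12.
\end{equation}
By (\ref{local}) and Lemma~3, $\sum|V-W|=O(a_N)$ and $\sum V^+=a_N(L+O(1))$. The real lengths $-\log(V^+/\sum V^+)$ thus have redundancy at most $\log L+c_N+O(1/L)$ for every $\lambda\ge\delta$.

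For integer lengths, take $\ell=\lfloor t-\log V^+\rfloor$. Since $V$ is admissible, (\ref{kraft}) and (\ref{local}) show that the Kraft inequality holds for some $t=\log(a_NL\log e)+O(1/L)$. For $\delta\le\lambda\le1$, (\ref{equi}) and (\ref{boost}) give
\[
R(\ell,p_\lambda)\le t-\bE_\lambda\log(V/p_\lambda)-\bE_\lambda\bigl[\{t-\log V\}\bigr]\le t-d_N\log e-\tfrac12.
\]
The same bound holds for $\lambda\ge1$ by (\ref{large}). It equals $\log L+c_N+\sigma+O(1/L)$.

{\em Expected redundancy, lower bound.} Average over the prior $d\lambda/(L\lambda)$ on $[\delta,1]$. Its mixture $Q=W/(a_NL)$ is admissible and has finite entropy. For any length function $\ell$, the average of $R(\ell,p_\lambda)$ equals
\[
R(\ell,Q)+\log(a_NL)-\int_\delta^1\bE_\lambda\log\frac M{p_\lambda}\,\frac{d\lambda}{L\lambda}-\sum Q\log\frac WM.
\]
By Lemma~4, the integral is $d_N\log e+O(1/L)$. By Lemma~3,
\[
\sum Q\ln\frac WM\le\frac1{a_NL}\sum\frac WM\,|W-M|\le\frac CL.
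\]
The average redundancy is thus at least $R(\ell,Q)+\log L+c_N-C/L$. For real lengths, $R(\ell,Q)\ge0$. For integer lengths, Lemma~1 at $t=t_0$ and the average of (\ref{equi}) give
\[
R(\ell,Q)\ge\sigma+\sum Q\,g_0(t_0-\log Q)\ge\sigma-C_1/L.
\]
Since the supremum over $\lambda$ is at least the average, both lower bounds follow. $\Box$

\end{document}
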